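# Transfer without Matching: A Critical Weight for Self-Supervised Distribution Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distribution Matching (DM) trains an encoder by adding to an alignment loss $\lambda$ times the Mallows distance from a reference law. Its published guarantees need the objective to be nearly zero and the transport plan to respect the classes. We determine what DM learns when the reference has far more components than the data have invariant groups, so that the objective cannot vanish. For every isotropic reference on the unit sphere, the minimisers then jump at $\lambda_c=8/(3\sqrt3)$. Below $\lambda_c$ they stay far from the reference, yet one label per class gives vanishing error, for arbitrary class proportions and with no identifiability assumption. The orthogonal reference acts on the class centres only through a nuclear norm. Above $\lambda_c$ the minimisers match the reference, and with $K'$ orthogonal atoms any symmetric learner needs a number of labels of order $K'$ to improve on guessing. The underlying bounds are non-asymptotic.

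## 1 INTRODUCTION

Self-supervised learning builds representations from unlabelled data so that later tasks need few labels. Most methods pull together two augmented views of an observation and add a penalty that excludes constant encoders. In the Distribution Matching (DM) method of Jiao et al. (2025), the penalty is $\lambda$ times the Mallows distance between the law of the representation and a mixture of $K'$ components around orthogonal directions.

The theory of DM describes an encoder that makes both terms small, with one reference component for each of $K$ classes or for each latent subclass. The method is used in a different regime. Jiao et al. take $K'=384$ equally weighted components for ten or one hundred classes, and accuracy keeps rising after $K'$ passes $K$. The data need not split into so many equal, augmentation-invariant groups. When they do not, the two terms compete, and a bound in terms of the value of the objective cannot tend to zero.

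We ask whether the minimiser of the DM objective then matches its reference at all, and what it learns if it does not.

The answer is simplest when augmentations preserve the classes and mix well within them, and $K'$ is large. It is governed by a constant that depends on neither the data nor the reference,
$$\lambda_c=\frac{8}{3\sqrt3}\approx1.54 .$$
For $\lambda<\lambda_c$, every near-minimiser has the form
$$f(X)\approx\sqrt{1-t^2}\;z_Y+tR,\qquad \lambda=4t\sqrt{2-2t},\qquad 0<t<\tfrac13 ,$$
where $z_Y$ is a unit vector determined by the class and $R$ is the reference point assigned to $X$. Its distance from the reference exceeds $2/\sqrt3$, and it supports classification from one label per class. For $\lambda>\lambda_c$ the class vector disappears and $f(X)\approx R$. The reference is matched, but two views of one observation become nearly orthogonal. In this regime, DM supports few-shot transfer because it falls short of its target law.

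### 1.1 Contributions

**(a) The structure of the minimisers.** Theorem 1 reduces subcritical DM, for any isotropic reference, to a problem about $K$ unit vectors. Theorem 4 treats supercritical weights. Together they locate the jump at $\lambda_c$.

**(b) Transfer without identifiability.** Theorem 2 bounds the one-shot error linearly in the *excess* DM risk. It needs no condition on the transport plan, no realizability and no knowledge of the class proportions. Corollary 1 extends it to restricted encoder classes. Above $\lambda_c$, Theorem 4 gives a lower bound on the number of labels.

**(c) The effect of the orthogonal reference.** Theorem 3 identifies the Gram matrix of the class centres as the unique solution of a convex nuclear-norm program. Two examples show that the remaining conditions on $\lambda$ have the right order for keeping the centres apart.

### 1.2 Related work

Jiao et al. (2025) bound classification error by the square root of the DM objective, plus augmentation and shift terms. They assume that the optimal plan leaks little mass between classes and unmatched components, and their sample theorem sets the reference weights equal to the class probabilities. The guarantee for the flow-based successor (Jiao et al., 2026) also assumes identifiability and takes $K'=K$. We use the optimality of the encoder in place of these conditions. We measure augmentation quality spectrally, following HaoChen et al. (2021) and Zhai et al. (2024), rather than by the $(\sigma,\delta)$ condition. Assigning representations to fixed targets goes back to Bojanowski and Joulin (2017). Assran et al. (2023) show that balanced priors can harm learning from imbalanced data.

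The closest work on the competition between alignment and matching concerns Gaussian regularisers. Zhao et al. (2026) give a local criterion, along a specified perturbation, for the weight at which view-specific noise is rewarded. Xu (2026) constructs finite models in which every global minimiser retains such noise. Our term $tR$ is noise of this kind. For DM we obtain its size, the remaining geometry and a global threshold, over a general class of populations.

Nuclear norms are used explicitly by Lezama et al. (2018) and Yerxa et al. (2023), and arise from a Gaussian approximation to a Wasserstein distance in Fang et al. (2024). Here one appears because the orthogonal reference nearly attains the moment bound of Gelbrich (1990). Our label lower bound uses a symmetry argument in the manner of Ng (2004). The linearisation of the alignment loss in Appendix D is familiar from threshold dynamics (Esedoğlu and Otto, 2015).

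## 2 METHODOLOGY

### 2.1 Statistical setting and the augmentation operator

Let $X,X'$ be two views of a source observation $X_S$, conditionally independent and identically distributed given $X_S$. Their common law $\mathbb P_{\mathcal A}$ on a Borel set $\mathcal X\subseteq\mathbb R^d$ is assumed to have no atoms. We write $|\cdot|$ and $x\cdot y$ for the Euclidean norm and inner product, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for those of $L^2$.

The augmentation operator is $Th(x)=\mathbb E\{h(X')\mid X=x\}$, applied coordinatewise to vector functions. It is self-adjoint, and $0\le T\le I$ because $\langle h,Th\rangle=\mathbb E|\mathbb E\{h(X)\mid X_S\}|^2$. For representation dimension $m\ge2$, put
$$\Theta=\frac1m\sup\sum_{i=1}^m\langle\varphi_i,T\varphi_i\rangle\in[1/m,1],$$
where the supremum is over orthonormal scalar functions. For compact $T$ this is the mean of the $m$ largest eigenvalues, and it tends to zero as $m\to\infty$. It is $o(m^{-1/2})$ if $T$ is Hilbert–Schmidt, and it is at most $\operatorname{tr}(T)/m$. The trace is finite, for example, when the conditional density of a view with respect to $\mathbb P_{\mathcal A}$ is uniformly bounded.

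### 2.2 The objective and its references

An encoder is a Borel map $f$ from $\mathcal X$ to the unit sphere of $\mathbb R^m$, and $\mathbb P_f$ is the law of $f(X)$. With $\mathcal W$ the first-order Mallows–Wasserstein distance, the DM risk and its excess are
$$\mathcal L(f)=\mathbb E|f(X)-f(X')|^2+\lambda\,\mathcal W(\mathbb P_f,\mathbb P_{\mathcal R}),\qquad \Delta=\mathcal L(f)-\inf\mathcal L .$$
The infimum is over all encoders. On a sphere of another radius, $\lambda$ should be divided by that radius. A variable $R\sim\mathbb P_{\mathcal R}$, defined jointly with $X$, is *optimally coupled* to $f$ if $\mathbb E|f(X)-R|=\mathcal W(\mathbb P_f,\mathbb P_{\mathcal R})$.

Throughout, the reference is a law on the unit sphere that is *isotropic*, meaning $\mathbb E(RR^\top)=I/m$. The uniform law is one example. Another is the *orthogonal reference* of Jiao et al. (2025), with $K'=m$ components as in their benchmark comparisons:
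$$R=\frac{\mathbf c_J+\epsilon U}{|\mathbf c_J+\epsilon U|},\qquad 0\le\epsilon<1 .$$
Here $\mathbf c_1,\dots,\mathbf c_m$ is an orthonormal basis, $J$ is a uniform index and $U$ is an independent uniform unit vector. Isotropy follows by symmetry.

### 2.3 Downstream inference

Let $C_1,\dots,C_K$, with $K\ge2$, partition $\mathcal X$, and let $Y,Y'$ be the classes of $X,X'$. Write $p_k=\mathbb P(Y=k)\ge p_{\min}>0$ and $\mu_k=\mathbb E\{f(X)\mid Y=k\}$.

The target population has arbitrary class probabilities $q_k$. Its class laws $\mathbb Q_k$ are carried by $C_k$ and satisfy $\mathbb Q_k\le B\,\mathbb P_{\mathcal A}$. Without domain shift one may take $B=1/p_{\min}$.

The labelled sample consists of $n\ge1$ independent draws from each $\mathbb Q_k$. The nearest-centroid rule $G_f$ assigns $x$ to the class whose mean training feature $\hat\mu_k$ is closest to $f(x)$. We write $\mathbb E\,\mathrm{Err}$ for the target misclassification probability averaged over the labelled sample.

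## 3 THEORETICAL GUARANTEES

In Sections 3.1–3.4 we fix $\lambda_0<\lambda_c$ and take $0<\lambda\le\lambda_0$. The constants $c,C>0$, and those implicit in $\lesssim$ and $\asymp$, depend only on $\lambda_0$, $p_{\min}$ and the gap $\gamma$ below. In particular, they are uniform in $m$, $\lambda$ and the reference. Proofs are in Appendices A–D.

### 3.1 Augmentation quality

**Assumption 1 (Within-class connectivity).** There is $\gamma>0$ such that $\langle h,Th\rangle\le(1-\gamma)\|h\|^2$ whenever $\mathbb E\{h(X)\mid Y\}=0$.

Views may cross class boundaries. We measure this by
$$\eta=\mathbb P(Y\ne Y'),\qquad \eta_2=\mathbb E\{\mathbb P(Y\ne Y'\mid X)^2\}\le\eta .$$
Our bounds involve the remainders
$$\varrho=\eta_2+\frac\lambda m+\lambda^2\Theta,\qquad \zeta=\frac{\sqrt m}{\lambda}(\Delta+\varrho).$$
Separating the classes lowers the objective by an amount of order $\lambda/\sqrt m$, and $\zeta$ compares the errors with this amount. Note that $\zeta\ge m^{-1/2}$.

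### 3.2 Population structure below the critical weight

Let $t\in(0,1/3)$ solve $\lambda=4t\sqrt{2-2t}$, so that $t\asymp\lambda$. Set $s=\sqrt{1-t^2}$ and $\ell=8t-6t^2$. For unit vectors $z=(z_1,\dots,z_K)$ define
$$M(z)=\max\mathbb E(z_Y\cdot R),\qquad \mathcal J(z)=s^2\,\mathbb E|z_Y-z_{Y'}|^2-4ts\,M(z),\qquad \mathcal J^\star=\min_z\mathcal J(z),$$
where the maximum is over couplings of $Y$ with $R\sim\mathbb P_{\mathcal R}$.

**Theorem 1 (Reduction to $K$ points).** Under Assumption 1,
$$|\inf\mathcal L-\ell-\mathcal J^\star|\lesssim\varrho .$$
For every encoder $f$ and optimally coupled $R$, there are unit vectors $z$ such that
$$\mathbb E|f(X)-sz_Y-tR|^2+\{\mathcal J(z)-\mathcal J^\star\}\lesssim\Delta+\varrho. \tag{1}$$
Moreover, $|\mathcal W(\mathbb P_f,\mathbb P_{\mathcal R})-\sqrt{2-2t}\,|^2\lesssim\Delta+\varrho+1/m$.

The constant $\lambda_c$ has a simple origin. When $\Theta$ is small, the reference points assigned to two views are nearly uncorrelated, whatever the assignment. Giving $f$ a component $a$ along $R$ therefore costs about $2a^2+\lambda\sqrt{2-2a}$. This function has a local minimum at $a=t$ with value $\ell$, and another at $a=1$ with value $2$. The two values cross at $t=1/3$, which is $\lambda=\lambda_c$. The proof expands the objective exactly around $tR$, and the same condition $t<1/3$ makes the expansion coercive.

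The quantity $2-2M(z)$ is the squared quadratic Wasserstein distance between $\sum_kp_k\delta_{z_k}$ and $\mathbb P_{\mathcal R}$. When $\eta=0$, the optimal class vectors are thus the best $K$-point quantiser of the reference on the sphere with masses $p_k$.

### 3.3 Transfer from one label per class

**Theorem 2 (One-shot transfer).** Suppose that Assumption 1 holds and that $\eta\le\beta\lambda/\sqrt m$ for a fixed $\beta$, on which the constants may also depend. There is $c_0>0$ such that every encoder with $\zeta\le c_0$ satisfies
$$\mathbb E\,\mathrm{Err}(G_f)\lesssim B\Big(\Delta+\eta_2+\frac\lambda m+\lambda^2\Theta\Big)\qquad\text{for all }n\ge1 .$$

The main step shows that no isotropic reference allows two class vectors to coincide. Splitting them in a new direction improves $M$ to first order and harms alignment only to second order.

For a minimiser and large $m$, the hypotheses hold when
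$$C\eta\sqrt m\le\lambda\le\min\Big\{\lambda_0,\frac{c}{\sqrt m\,\Theta}\Big\}. \tag{2}$$
For fixed $\lambda$ and bounded $\operatorname{tr}T$, the error is $O(\eta_2+1/m)$ until $m$ reaches the order $\eta^{-2}$. Additional components therefore improve the guarantee even if the classes have no subclasses.

The theorem applies to any estimator $\hat f$ that is independent of the labelled sample. If $\sqrt m\varrho/\lambda\le c_0/2$, Markov's inequality bounds its expected error by a multiple of $B\{\varrho+\sqrt m\,\mathbb E\Delta(\hat f)/\lambda\}$. For small weights, neither spectral decay nor a rich encoder class is needed.

**Corollary 1 (Restricted encoders).** Under Assumption 1 there is $c>0$ with the following property. Let $m\ge1/c$ and $\eta\sqrt m/c\le\lambda\le c/\sqrt m$. If $f$ minimises $\mathcal L$ over any family containing the encoders that are constant on each class, then
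$$\mathbb E\,\mathrm{Err}(G_f)\lesssim B(\eta+\lambda^2+\lambda/m).$$

The $L$-Lipschitz encoders form such a family when the classes are at least $2/L$ apart. For $\eta>0$, the smallest admissible $\lambda$ gives error $O(B\eta)$.

### 3.4 The orthogonal reference as a nuclear norm

Let $D=\operatorname{diag}(p_1,\dots,p_K)$. For a $K\times K$ correlation matrix $\Gamma$, define
$$N(\Gamma)=\operatorname{tr}\{(D^{1/2}\Gamma D^{1/2})^{1/2}\},\qquad F(\Gamma)=2s^2\,\mathbb E(1-\Gamma_{YY'})-\frac{4ts}{\sqrt m}N(\Gamma).$$
If $\Gamma$ is the Gram matrix of $z$, then $N(\Gamma)$ is the nuclear norm of the matrix with columns $\sqrt{p_k}\,z_k$.

**Theorem 3 (Geometry of the class centres).** The function $F$ is strictly convex, and its minimiser $\Gamma^\star$ satisfies $\|\Gamma^\star-I\|_{\mathrm F}\lesssim\eta\sqrt m/\lambda$. Under Assumption 1, with the orthogonal reference, every encoder satisfies
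$$\max_{k,l}|\mu_k\cdot\mu_l-s^2\Gamma^\star_{kl}|\lesssim\sqrt\zeta+\epsilon .$$

When $\eta=0$ the centres are thus nearly orthogonal and of equal length, for all class proportions. This is the geometry that DM was designed to produce, but it does not come from matching. In the configuration constructed in the proof, class $k$ receives about $mp_k$ components and points towards their average, far from each of them.

The proof also shows that $M(z)\le N(\Gamma)/\sqrt m$ for every isotropic reference. Up to rotation, the orthogonal reference nearly attains this bound for all $\Gamma$, so it is extremal among isotropic references.

### 3.5 Matching above the critical weight

A learner predicts a label from the labelled features and the test feature. Call it *symmetric* if the law of its prediction is unchanged when one orthogonal map permuting $\mathbf c_1,\dots,\mathbf c_m$ is applied to all these features. Nearest centroids, nearest neighbours and ridge-penalised logistic regression are symmetric. The next result does not use Assumption 1.

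**Theorem 4 (Matching and its cost).** Let $\lambda>\lambda_c$. For an encoder $f$ with optimally coupled $R$, put
$$\kappa=\left(\frac{\sqrt\Delta+\sqrt{2\Theta}}{\sqrt\lambda-\sqrt{\lambda_c}}\right)^2 .$$

(a) We have $\mathcal W(\mathbb P_f,\mathbb P_{\mathcal R})\le\kappa$. Both $\mathbb E\{f(X)\cdot f(X')\}$ and the largest eigenvalue of $\mathbb E\{f(X)f(X)^\top\}$ are at most $\lambda\kappa/2$.

(b) If $\Delta=0$, then $\mathbb P\{f(X)\ne R\}\le8\kappa/\lambda$.

(c) If $\Delta=0$ and the reference is orthogonal with $\epsilon=0$, then every symmetric learner has
$$\mathbb E\,\mathrm{Err}\ge1-\max_kq_k-B(Kn+1)\Big(\frac1m+\frac{8\kappa}\lambda\Big).$$

Combining the four theorems gives the dichotomy described in the introduction.

**Corollary 2 (The transition).** Fix a population with $\eta=0$ and $\operatorname{tr}T<\infty$ that satisfies Assumption 1. Take the orthogonal reference with $\epsilon=0$, and fix $\lambda$. Minimisers exist, and as $m\to\infty$ all of them behave as follows.

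| | $\lambda<\lambda_c$ | $\lambda>\lambda_c$ |
|---|---|---|
| Distance from the reference | tends to $\sqrt{2-2t}>2/\sqrt3$ | $O(1/m)$ |
| $\mu_k\cdot\mu_l$ | tends to $s^2\mathbf 1\{k=l\}$ | tends to $0$ |
| Expected error | $O(1/m)$ for $G_f$, already with $n=1$ | at least $1-\max_kq_k-o(1)$ for every symmetric learner with $n=o(m)$ |

## 4 SOLVABLE EXAMPLES

Corollary 2 shows that the restriction $\lambda<\lambda_c$ is necessary. The next two examples show that the class centres can merge beyond each of the other limits in (2). Both use the orthogonal reference with $\epsilon=0$. We write $\Pi$ for conditional expectation given $Y$. Proofs are in Appendix E.

### 4.1 Cross-class pairs

Take two equally likely classes. With probability $2\eta$ draw the views independently from $\mathbb P_{\mathcal A}$, and otherwise draw them independently from a common class. Then $T=(1-2\eta)\Pi+2\eta\,\mathbb E$.

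**Proposition 1.** Fix $\lambda<\lambda_c$ and $\beta\ge0$, and let $\eta=\beta t/(2s\sqrt m)$. As $m\to\infty$, the angle between the class centres of a minimiser tends to
$$\vartheta=\arcsin\frac{2}{1+\sqrt{1+\beta^2}} .$$

The angle falls from $\pi/2$ to $0$ as $\beta$ grows. To keep a given separation at a given rate of cross-class pairs, $\lambda$ must therefore grow like $\sqrt{K'}$.

### 4.2 Subclasses that do not fit the components

Take $p=(3/5,2/5)$ and split each class into $m$ subclasses of equal mass. Draw the views independently from a common subclass with probability $\tau\le1/2$, and otherwise from a common class. Then $T=(1-\tau)\Pi+\tau\Pi'$, where $\Pi'$ conditions on the subclass. Here $\eta=0$, Assumption 1 holds with $\gamma=1/2$, and $\tau\le\Theta\le\tau+2/m$.

**Proposition 2.** There is an absolute constant $C$ such that, if $\lambda\le3/4$ and $\lambda\tau\sqrt m\ge C$, every encoder satisfies
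$$|\mu_1-\mu_2|^2\le C\big(m^{-1/2}+\sqrt m\,\Delta/\lambda\big).$$

A component can be filled with whole subclasses only by taking one from each class. The minimiser prefers this packing, and the class centres merge although no positive pair joins the classes.

## 5 DISCUSSION

A reference that is too rich to be matched invariantly still shapes the representation. Below $\lambda_c$ the encoder quantises it with one vector per class, and isotropy alone keeps those vectors apart. The orthogonal design makes them orthogonal, and does so through a second-moment functional. In this regime DM is closer to covariance-based methods than its formulation suggests, and a large Mallows distance after training need not indicate failure.

The results concern near-optimal encoders and do not describe the dynamics of adversarial training. They apply to the normalised output, whereas the benchmarks probe an earlier layer. The transition at $\lambda_c$ requires small $\Theta$ and encoders rich enough to approach the unrestricted infimum, and we do not claim that current benchmarks meet these conditions. The label lower bound is proved for exact minimisers with $\epsilon=0$. For other references and for near-minimisers, Theorem 4(a) gives the weaker conclusion that every linear score of bounded norm vanishes in mean square. The behaviour at $\lambda=\lambda_c$ itself is left open.

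## Appendix A. Proof of Theorem 1

We repeatedly use the standard fact that an atomless Borel law on $\mathbb R^d$ can be pushed forward to any Borel law on the sphere.

Fix a joint law of $(X,R)$ with $R\sim\mathbb P_{\mathcal R}$. Extend $T$ to functions of $(X,R)$ by $Th=T\{\mathbb E(h\mid X)\}$. The extension is self-adjoint, satisfies $0\le T\le I$ and inherits Assumption 1. Put
$$\mathcal E(h)=\langle h,(I-T)h\rangle,\qquad \mathcal C(f,R)=2\mathcal E(f)+\lambda\,\mathbb E|f-R| .$$
Then $\mathcal L(f)\le\mathcal C(f,R)$, with equality for an optimal coupling. For a vector function $v=v_Y$ of the class, put $\Psi(v)=2\mathcal E(v)-4t\langle v,R\rangle$. Thus $\Psi(sz_Y)\ge\mathcal J(z)$, with equality when $(Y,R)$ attains $M(z)$.

### A.1 An exact expansion

**Lemma 1.** (i) If $a$ is a scalar function with $|a|\le1$, then $\langle aR,T(aR)\rangle\le\Theta$. Hence $|\langle h,T(aR)\rangle|\le\sqrt\Theta\|h\|$ for all $h$.

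(ii) If $v=v_Y$ and $\max_k|v_k|\le3$, then
$$|\langle v,R\rangle|\lesssim\frac{\|v\|}{\sqrt m},\qquad \|v\cdot R\|\lesssim\frac1{\sqrt m},\qquad \|(I-T)v\|\lesssim\sqrt{\eta_2},\qquad |\langle(I-T)v,R\rangle|\lesssim\sqrt{\frac{\eta_2}m}.$$

*Proof.* (i) By Jensen's inequality and isotropy, $g=\mathbb E(aR\mid X)$ satisfies $\mathbb E(gg^\top)\le I/m$. In an eigenbasis of this matrix, the coordinates of $g$ are $m$ orthogonal functions, each of squared norm at most $1/m$. Hence $\langle g,Tg\rangle\le\Theta$. The second claim is the Cauchy–Schwarz inequality for the form $\langle\cdot,T\cdot\rangle$.

(ii) Both $v$ and $(I-T)v=\mathbb E(v_Y-v_{Y'}\mid X)$ take values in the span of $v_1,\dots,v_K$. The projection of $R$ on this span has mean square at most $K/m$, and $K\le1/p_{\min}$. Also $|(I-T)v|\le6\,\mathbb P(Y\ne Y'\mid X)$. The four bounds follow. ∎

For $v$ as in (ii) and any $u$, we have
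$$2\mathcal E(v+u)-4t\langle v+u,TR\rangle=\Psi(v)+2\mathcal E(u)+O(\sqrt\varrho\,\|u\|+\varrho). \tag{3}$$
Indeed, the remainder equals $4\langle(I-T)v,u\rangle-4t\langle u,TR\rangle+4t\langle(I-T)v,R\rangle$, and Lemma 1 applies to each term.

**Lemma 2.** For an encoder $f$, put $h=f-tR$, $b=h\cdot R$, $r=|f-R|$ and $w=\sqrt{2-2t}$. Then $|h|^2=s^2-2tb$, $\ |r-w|\le2|b|/w$, and
$$\mathcal C(f,R)=\ell+2\mathcal E(h)-4t\langle h,TR\rangle-2t^2\langle R,TR\rangle-2t\|r-w\|^2. \tag{4}$$

*Proof.* Since $|f|=|R|=1$, we have $|h|^2=s^2-2tb$ and $r^2=w^2-2b$. The latter gives $|r-w|=2|b|/(r+w)\le2|b|/w$. Expanding $f=tR+h$ gives
$$2\mathcal E(f)=2t^2-2t^2\langle R,TR\rangle+4t\,\mathbb Eb-4t\langle h,TR\rangle+2\mathcal E(h).$$
Because $\lambda=4tw$,
$$\lambda r+4tb=4twr+2t(w^2-r^2)=\lambda w-2t(r-w)^2 .$$
Finally, $2t^2+\lambda w=\ell$. ∎

### A.2 Lower and upper bounds

**Lemma 3.** For every encoder $f$ and every coupling, there are unit vectors $z$ with
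$$\mathcal C(f,R)\ge\ell+\Psi(sz_Y)+c\|f-sz_Y-tR\|^2-C\varrho .$$

*Proof.* Write $h=v+u$, where $v=\mathbb E(h\mid Y)$. Then $|v_k|\le4/3$, $|u|\le3$ and $\mathcal E(u)\ge\gamma\|u\|^2$.

*Step 1 (The last term of (4)).* By Lemma 2,
$$2t\|r-w\|^2\le2\omega\|b\|^2,\qquad \omega=\frac{2t}{1-t}\le3t .$$
Since $\lambda\le\lambda_0<\lambda_c$, the parameter $t$ stays away from $1/3$, so $\omega\le\omega_0$ for some $\omega_0<1$ depending only on $\lambda_0$. Decompose
$$b=\{(I-T)u\}\cdot R+v\cdot R+g,\qquad g=(Tu)\cdot R .$$
The first term has squared norm at most $\|(I-T)u\|^2\le\mathcal E(u)$. The second has squared norm $O(1/m)$. As $|g|\le3$, Lemma 1(i) gives
$$\|g\|^2=\langle u,T(gR)\rangle\le3\sqrt\Theta\|u\| .$$
Now apply $(x+y)^2\le(1+\delta)x^2+(1+\delta^{-1})y^2$, with $\delta>0$ chosen so that $2\omega_0(1+\delta)=1+\omega_0$. This yields
$$2\omega\|b\|^2\le(1+\omega_0)\mathcal E(u)+Ct\big(m^{-1}+\sqrt\Theta\|u\|\big).$$
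Insert this and (3) into (4), and use $t^2\langle R,TR\rangle\le t^2\Theta\lesssim\varrho$. We obtain
$$\mathcal C(f,R)\ge\ell+\Psi(v)+(1-\omega_0)\gamma\|u\|^2-C(\sqrt\varrho\,\|u\|+\varrho). \tag{5}$$

*Step 2 (Normalising the class vectors).* Choose unit vectors $z_k$ with $v_k=|v_k|z_k$. Averaging $|h|^2=s^2-2tb$ over class $k$ gives
$$|v_k|^2-s^2=-2t\,\mathbb E(b\mid Y=k)-\mathbb E(|u|^2\mid Y=k).$$
We have $\|b\|\le\|u\|+Cm^{-1/2}$, $|u|\le3$ and $s^2\ge8/9$. Therefore $\|v-sz_Y\|\lesssim\|u\|+\sqrt\varrho$. Next,
$$\Psi(v)-\Psi(sz_Y)=2\langle(I-T)(v+sz_Y),v-sz_Y\rangle-4t\langle v-sz_Y,R\rangle ,$$
which is $O(\sqrt\varrho\,\|v-sz_Y\|)$ by Lemma 1(ii). Hence (5) remains true with $\Psi(sz_Y)$ in place of $\Psi(v)$.

Young's inequality bounds $C\sqrt\varrho\,\|u\|$ by half of the quadratic term plus $O(\varrho)$. The lemma follows because
$$\|f-sz_Y-tR\|^2=\|u\|^2+\|v-sz_Y\|^2\lesssim\|u\|^2+\varrho.\qquad∎$$

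**Lemma 4.** Suppose that $R$ is a function of $X$. For any unit vectors $z$ there is an encoder $f$, depending on $X$ only through $(z_Y,R)$, with $\mathcal L(f)\le\ell+\Psi(sz_Y)+C\varrho$.

*Proof.* Put $a=z_Y\cdot R$, $\ \sigma=\sqrt{s^2+t^2a^2}-ta$ and $f=\sigma z_Y+tR$. Then $|f|^2=(\sigma+ta)^2-t^2a^2+t^2=1$. We have $h=sz_Y+u$ with $|u|=|\sigma-s|\le2t|a|$, so $\|u\|^2\lesssim t^2/m\lesssim\varrho$. Discard the last two terms of (4), which are nonpositive, and apply (3) with $\mathcal E(u)\le\|u\|^2$. ∎

### A.3 Conclusion

Take $z$ minimising $\mathcal J$ and a coupling attaining $M(z)$. Each class law is atomless, so this joint law of $(Y,R)$ can be realised with $R$ a function of $X$. Lemma 4 gives $\inf\mathcal L\le\ell+\mathcal J^\star+C\varrho$.

For any $f$ with optimally coupled $R$, Lemma 3 gives vectors $z$ such that
$$\mathcal L(f)\ge\ell+\mathcal J(z)+c\|e\|^2-C\varrho,\qquad e=f-sz_Y-tR .$$
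These two inequalities prove the first claim and (1). The last claim follows from $|\mathbb Er-w|\le2\|b\|/w$ and $b=(sz_Y+e)\cdot R$. ∎

For later use, isotropy gives $|\mathbb E(R\mathbf 1_A)|\le m^{-1/2}$ for every event $A$. Consequently,
$$|\mu_k-sz_k|\lesssim\|e\|+t/\sqrt m. \tag{6}$$

## Appendix B. Proofs of Theorem 2 and Corollary 1

**Lemma 5.** If $m\ge(K+1)/p_{\min}$ and $\eta\le\beta\lambda/\sqrt m$, then for all unit vectors $z$,
$$\mathcal J(z)-\mathcal J^\star\ge\frac\lambda{\sqrt m}\Big(c-C\min_{k\ne l}|z_k-z_l|\Big).$$

*Proof.* Suppose that the minimum is $\delta=|z_1-z_2|$, and form $z'$ by replacing $z_2$ with $z_1$. The first term of $\mathcal J$ changes by at most $2\eta\delta$, and $M$ by at most $\delta/\sqrt m$. Thus $\mathcal J(z')\le\mathcal J(z)+C\delta\lambda/\sqrt m$.

Take a coupling attaining $M(z')$. Let $\nu$ be the measure $\nu(A)=\mathbb P(R\in A,\ Y\in\{1,2\})$, and put $\bar x=\int x\,d\nu(x)$, so that $|\bar x|\le m^{-1/2}$. Let $V$ be the orthogonal complement of $\{z_1,\dots,z_K,\bar x\}$, with projection $P_V$. By isotropy,
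$$\int|P_Vx|\,d\nu\ge\int|P_Vx|^2\,d\nu\ge p_1+p_2-\frac{K+1}m\ge p_{\min}.$$
A coordinate of a uniform unit vector in dimension $j$ has second moment $1/j$ and fourth moment at most $3/j^2$. By Hölder's inequality, its mean absolute value is at least $(3j)^{-1/2}$. Averaging over the unit sphere of $V$ therefore produces a unit vector $u\in V$ with
$$\int|u\cdot x|\,d\nu\ge\frac{p_{\min}}{\sqrt{3m}},\qquad \int u\cdot x\,d\nu=0 .$$

Let $\xi(x)$ be $\operatorname{sgn}(u\cdot x)$ minus its $\nu$-average, so that $|\xi|\le2$. Redistribute $\nu$ between classes 1 and 2 as
$$\nu_1=\Big(\frac{p_1}{p_1+p_2}+\frac{p_{\min}}2\xi\Big)\nu,\qquad \nu_2=\nu-\nu_1 .$$
These are nonnegative measures of masses $p_1$ and $p_2$, and
$$\int u\cdot x\,d(\nu_1-\nu_2)=p_{\min}\int|u\cdot x|\,d\nu .$$
For $\alpha\in(0,1)$, form $z''$ from $z'$ by replacing its first two vectors with $\sqrt{1-\alpha^2}\,z_1\pm\alpha u$. The new coupling gives
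$$M(z'')\ge M(z')+\frac{\alpha p_{\min}^2}{\sqrt{3m}}-\frac{\alpha^2}{\sqrt m}.$$
Each Gram entry changes by at most $2\alpha^2$, so the first term of $\mathcal J$ increases by at most $4\eta\alpha^2$. Hence
$$\mathcal J^\star\le\mathcal J(z'')\le\mathcal J(z)+\frac\lambda{\sqrt m}(C\delta+C\alpha^2-c\alpha).$$
Choosing $\alpha$ to be a small constant proves the lemma. ∎

*Proof of Theorem 2.* Take $z$ from Theorem 1. By (1), $\mathcal J(z)-\mathcal J^\star\lesssim\zeta\lambda/\sqrt m$. Since $m^{-1/2}\le\zeta\le c_0$, Lemma 5 applies for small $c_0$ and gives $|z_k-z_l|\ge c_1$ for all $k\ne l$, with $c_1>0$ a constant.

Let $X_0\sim\mathbb Q_y$ be a test point. To $X_0$ and to each labelled point $X_i$, independently attach $R_i$ drawn from the conditional law of $R$ given $X=X_i$. Put $e_i=f(X_i)-sz_{Y_i}-tR_i$. The pairs $(X_i,R_i)$ are independent, and each has law at most $B$ times that of $(X,R)$. Thus
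$$\mathbb E|e_i|^2\lesssim B(\Delta+\varrho),\qquad \mathbb E(z_k\cdot R_i)^2\le B/m,\qquad \mathbb E(R_i\cdot R_j)^2\le B/m\quad(i\ne j).$$
With bars denoting averages over the labelled points of class $k$,
$$f(X_0)-\hat\mu_k=s(z_y-z_k)+t(R_0-\bar R_k)+(e_0-\bar e_k).$$
All these vectors are bounded. Squaring and using Minkowski's inequality gives
$$|f(X_0)-\hat\mu_k|^2=s^2|z_y-z_k|^2+t^2(1+1/n)+\xi_k,\qquad \mathbb E\xi_k^2\lesssim B(\Delta+\varrho+t^2/m).$$
An error requires $\max_k|\xi_k|\ge s^2c_1^2/2$. Markov's inequality and a union bound complete the proof. ∎

*Proof of Corollary 1.* Let $z$ maximise $M$, with value $M^\star\in[0,1]$. By Jensen's inequality, the encoder $z_Y$ satisfies
$$\mathcal L(z_Y)\le4\eta+\lambda\sqrt{2-2M^\star}\le4\eta+\sqrt2\lambda-\lambda M^\star/\sqrt2 .$$
Theorem 1 gives $\inf\mathcal L\ge\ell-4tsM^\star-C\varrho$. Here $\ell\ge\lambda w\ge\sqrt2\lambda(1-t)$, and $4ts=\lambda\sqrt{(1+t)/2}\le\lambda(1+t)/\sqrt2$.

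Since $\mathcal L(f)\le\mathcal L(z_Y)$ and $\Theta\le1$, it follows that $\Delta+\varrho\lesssim\eta+\lambda^2+\lambda/m$. The hypotheses then give $\zeta\lesssim\sqrt c$. For small $c$, Theorem 2 applies with $\beta=1$. ∎

## Appendix C. Proof of Theorem 3

**Lemma 6.** If $z$ has Gram matrix $\Gamma$, then $M(z)\le N(\Gamma)/\sqrt m$. For the orthogonal reference and $m\ge1/p_{\min}$, every correlation matrix $\Gamma$ is the Gram matrix of some $z$ with
$$M(z)\ge(1-\epsilon^2)\Big(1-\frac1{mp_{\min}}\Big)\frac{N(\Gamma)}{\sqrt m}.$$

*Proof.* Let $(\sigma_i,x_i)$ be the eigenpairs of $\sum_kp_kz_kz_k^\top$. Its nonzero eigenvalues are those of $D^{1/2}\Gamma D^{1/2}$. For any coupling, the Cauchy–Schwarz inequality gives
$$\mathbb E(z_Y\cdot R)=\sum_i\mathbb E\{(z_Y\cdot x_i)(R\cdot x_i)\}\le\sum_i\sqrt{\sigma_i/m}=\frac{N(\Gamma)}{\sqrt m}.$$

For the second claim, symmetry shows that component $j$ has mean $a_\epsilon\mathbf c_j$. Its points lie within angle $\arcsin\epsilon$ of $\mathbf c_j$, so $a_\epsilon\ge1-\epsilon^2$. Give class $k$ a set $S_k$ of $m_k=\lfloor mp_k\rfloor\ge1$ whole components, with the sets disjoint. Share the remaining components among the classes, independently of $U$, so as to complete the masses.

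The vectors $u_k=m_k^{-1/2}\sum_{j\in S_k}\mathbf c_j$ are orthonormal and orthogonal to the centres of the shared components. Let $H=(D^{1/2}\Gamma D^{1/2})^{1/2}$ and $z_k=p_k^{-1/2}\sum_lH_{kl}u_l$. These vectors have Gram matrix $\Gamma$, and
$$\mathbb E(z_Y\cdot R)=\frac{a_\epsilon}{\sqrt m}\sum_kH_{kk}\sqrt{\frac{m_k}{mp_k}} .$$
The claim follows from $H_{kk}\ge0$ and $\operatorname{tr}H=N(\Gamma)$. ∎

*Proof of Theorem 3.* If $\phi$ is continuous and concave on an interval, then $A\mapsto\operatorname{tr}\phi(A)$ is concave on symmetric matrices with spectrum in that interval (Carlen, 2010). The function $\sqrt x+x^2/8$ is concave on $[0,1]$, and $D^{1/2}\Gamma D^{1/2}$ has trace one. Hence $N(\Gamma)+\frac18\|D^{1/2}\Gamma D^{1/2}\|_{\mathrm F}^2$ is concave in $\Gamma$. It follows that $F$ is strictly convex and that
$$F(\Gamma)-F(\Gamma^\star)\ge\frac{c\lambda}{\sqrt m}\|\Gamma-\Gamma^\star\|_{\mathrm F}^2. \tag{7}$$

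Since $H_{kk}^2\le(H^2)_{kk}=p_k$, the identity matrix maximises $N$. The same concavity then gives $N(I)-N(\Gamma^\star)\ge c\|\Gamma^\star-I\|_{\mathrm F}^2$. The inequality $F(\Gamma^\star)\le F(I)$ now yields
$$\frac{c\lambda}{\sqrt m}\|\Gamma^\star-I\|_{\mathrm F}^2\le2\eta\|\Gamma^\star-I\|_{\mathrm F},$$
which is the first bound.

The second bound is trivial if $m<1/p_{\min}$, because $\zeta\ge m^{-1/2}$. Otherwise take $z$ from Theorem 1, with Gram matrix $\Gamma$. Lemma 6 gives
$$\mathcal J(z)\ge F(\Gamma),\qquad \mathcal J^\star\le F(\Gamma^\star)+\frac{C\lambda}{\sqrt m}\Big(\epsilon^2+\frac1m\Big).$$
By (1) and (7), $\|\Gamma-\Gamma^\star\|_{\mathrm F}^2\lesssim\zeta+\epsilon^2$. By (1) and (6), $|\mu_k-sz_k|^2\lesssim\Delta+\varrho\lesssim\zeta$. The result follows. ∎

## Appendix D. Proofs of Theorem 4 and Corollary 2

Write $\mathcal W=\mathcal W(\mathbb P_f,\mathbb P_{\mathcal R})$, so that $\mathcal L(f)=2-2\langle f,Tf\rangle+\lambda\mathcal W$. Positivity of $T$ gives, for all $g$ and $u$,
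$$\langle g,Tg\rangle\ge2\langle g,Tu\rangle-\langle u,Tu\rangle. \tag{8}$$

*Proof of Theorem 4(a).* Some encoder has law $\mathbb P_{\mathcal R}$, so $\inf\mathcal L\le2$. Hence
$$\lambda\mathcal W\le\Delta+2\langle f,Tf\rangle. \tag{9}$$
Write $f=aR+g$ with $a=f\cdot R$, and put $r=|f-R|$. Then
$$2|g|^2=2(1-a^2)=r\cdot2r(1-r^2/4)\le\lambda_cr ,$$
because $2r(1-r^2/4)$ has maximum $\lambda_c$ on $[0,2]$, attained at $r=2/\sqrt3$. Lemma 1(i) now gives
$$\langle f,Tf\rangle^{1/2}\le\sqrt\Theta+\|g\|\le\sqrt\Theta+\sqrt{\lambda_c\mathcal W/2}. \tag{10}$$
Combining (9) and (10) yields $\sqrt{\lambda\mathcal W}\le\sqrt\Delta+\sqrt{2\Theta}+\sqrt{\lambda_c\mathcal W}$, which is $\mathcal W\le\kappa$.

Since $\sqrt{2\Theta}\le(\sqrt\lambda-\sqrt{\lambda_c})\sqrt\kappa$, the right side of (10) is at most $\sqrt{\lambda\kappa/2}$. The same bound applies to $\|x\cdot f\|\le m^{-1/2}+\|g\|$ for every unit vector $x$. ∎

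*Proof of Theorem 4(b).* Let $S=\{|Tf|<\lambda/4\}$, and put $Z=R$ on $S$ and $Z=f(X)$ elsewhere. Given $\delta>0$, partition $\mathcal X$ into finitely many sets on each of which $Tf$ varies by at most $\delta$. By atomlessness, there is an encoder $g$ with the same conditional law as $Z$ on each set of positive mass. Then
$$\mathcal W(\mathbb P_g,\mathbb P_{\mathcal R})\le\mathbb E|Z-R|,\qquad \langle g,Tf\rangle\ge\langle Z,Tf\rangle-2\delta .$$
Using (8) with $u=f$, we obtain
$$0\le\mathcal L(g)-\mathcal L(f)\le8\delta-\mathbb E\{\mathbf 1_S(\lambda-4|Tf|)\,|f-R|\}.$$
Letting $\delta\to0$ shows that $f=R$ almost surely on $S$. Finally,
$$\mathbb P(S^c)\le16\|Tf\|^2/\lambda^2\le16\langle f,Tf\rangle/\lambda^2\le8\kappa/\lambda.\qquad∎$$

*Proof of Theorem 4(c).* By (b), all $Kn$ training features are reference centres, except with probability at most $8BKn\kappa/\lambda$. Condition on such a sample. Exchanging two centres that do not occur in it leaves the sample unchanged. The predicted label therefore has the same law, say $\pi$, at every unseen centre.

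Under each $\mathbb Q_k$, the test feature is an unseen centre except with probability at most $B(Kn/m+8\kappa/\lambda)$. The conditional accuracy is at most this number plus $\sum_kq_k\pi_k$, and the latter sum is at most $\max_kq_k$. Adding the exceptional probability for the training sample proves the bound. ∎

**Lemma 7.** If $T$ is compact and the reference is orthogonal with $\epsilon=0$, then $\mathcal L$ has a minimiser.

*Proof.* For $y\in\mathbb R^m$, let $\psi_j(y)=\min_{|z|=1}\{\lambda|z-\mathbf c_j|-4y\cdot z\}$, which is $4$-Lipschitz. Take a minimising sequence $f_i$ with optimally coupled $R_i$, and put $\pi_{ij}=\mathbb P(R_i=\mathbf c_j\mid X)$. Then
$$\mathcal L(f_i)\ge2+2\langle f_i,Tf_i\rangle+\sum_j\mathbb E\{\pi_{ij}\psi_j(Tf_i)\}.$$
Along a subsequence, $f_i\to u$ and $\pi_{ij}\to\pi_j$ weakly in $L^2$, and $Tf_i\to Tu$ strongly. Hence
$$\inf\mathcal L\ge2+2\langle u,Tu\rangle+\sum_j\mathbb E\{\pi_j\psi_j(Tu)\}, \tag{11}$$
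where $\pi_j\ge0$, $\sum_j\pi_j=1$ and $\mathbb E\pi_j=1/m$.

We use the theorem of Dvoretzky, Wald and Wolfowitz (1951). Given such weights on an atomless probability space and finitely many integrable functions $\phi$, it provides a partition $(A_j)$ with $\mathbb E(\mathbf 1_{A_j}\phi)=\mathbb E(\pi_j\phi)$ for every $j$ and every $\phi$. Apply it to $1,\psi_1(Tu),\dots,\psi_m(Tu)$.

On $A_j$, set $R=\mathbf c_j$ and let $f(x)$ be the lexicographically first minimiser defining $\psi_j(Tu(x))$. Then $R\sim\mathbb P_{\mathcal R}$. By (8), $\mathcal L(f)$ is at most the right side of (11). ∎

*Proof of Corollary 2.* Existence is Lemma 7. For a minimiser, $\Delta=\eta_2=0$ and $\Theta=O(1/m)$.

If $\lambda<\lambda_c$, then $\varrho=O(1/m)$, $\zeta=O(m^{-1/2})$ and $\Gamma^\star=I$, so Theorems 1–3 give the first column. If $\lambda>\lambda_c$, then $\kappa=O(1/m)$ and Theorem 4 gives the second. For the centres, note that $p_k\mu_k\mu_k^\top\le\mathbb E(ff^\top)$. ∎

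## Appendix E. Proofs for the examples

*Proof of Proposition 1.* Here $\gamma=1$, $\Theta\le2/m$ and $\eta_2=\eta^2=O(1/m)$. Minimisers exist by Lemma 7, and they have $\zeta=O(m^{-1/2})$. By Theorem 3 it suffices to minimise $F$. Writing $\Gamma_{12}=\cos\vartheta$ with $\vartheta\in[0,\pi]$, we have
$$\frac{\sqrt m}{ts}F=\beta(1-\cos\vartheta)-4\Big(\cos\frac\vartheta2+\sin\frac\vartheta2\Big).$$
The derivative is negative at $0$ and positive at $\pi$. It vanishes when $\beta\sin\vartheta=2\{\cos(\vartheta/2)-\sin(\vartheta/2)\}$. This forces $\vartheta\le\pi/2$ and $\beta^2\sin^2\vartheta=4(1-\sin\vartheta)$, whose solution is the stated angle. ∎

*Proof of Proposition 2.* Let $\mathcal L_0$ be the DM risk for the operator $\Pi$ and the weight $\lambda/(1-\tau)\le3/2<\lambda_c$. In this proof $t,s,\ell$ refer to that weight. We have
$$\mathcal L(f)=(1-\tau)\mathcal L_0(f)+2\tau\|f-\Pi'f\|^2 ,$$
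and Lemmas 3 and 4 apply to $\mathcal L_0$ with absolute constants and $\varrho\lesssim\lambda/m$.

*Step 1 (A competitor).* Assign the $j$th subclass of each class to $\mathbf c_j$, and take $z_1=z_2=m^{-1/2}\sum_j\mathbf c_j$. The encoder of Lemma 4 is constant on subclasses, so
$$\inf\mathcal L\le(1-\tau)\big(\ell-4ts/\sqrt m+C\lambda/m\big).$$
Now let $f$ be arbitrary, with optimally coupled $R$. Take $z$ from Lemma 3, and put $e=f-sz_Y-tR$ and $V=\|R-\Pi'R\|^2$. Since $t\sqrt V\le\|f-\Pi'f\|+\|e\|$, comparison with the competitor gives
$$c(\|e\|^2+\tau t^2V)\le4ts\{\mathbb E(z_Y\cdot R)-m^{-1/2}\}+C(\lambda/m+\Delta). \tag{12}$$

*Step 2 (Packing).* Let subclass $i$ have mass $w_i/m$, where $w_i\in\{3/5,2/5\}$, and let $x_{ij}$ be the fraction of it assigned to $\mathbf c_j$. Then $\sum_iw_ix_{ij}=1$, and
$$V=\frac1m\sum_jV_j,\qquad V_j=\sum_iw_ix_{ij}(1-x_{ij}).$$
Put $y_j=\mathbb P(Y=1\mid R=\mathbf c_j)$, which is the part of $\sum_iw_ix_{ij}$ coming from class 1. Rounding each $x_{ij}$ to the nearer of $0$ and $1$ changes the whole sum, and this part, by at most $2V_j$.

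If $V_j<1/10$, the numbers $n_1,n_2$ of entries rounded to $1$ in the two classes must satisfy $3n_1+2n_2=5$. Then $n_1=n_2=1$ and $|y_j-3/5|\le2V_j$. If $V_j\ge1/10$, we use $|y_j-3/5|\le3/5$. In both cases $(y_j-3/5)^2\le4V_j$.

*Step 3 (Merging).* Let $\delta=|z_1-z_2|$ and $\bar z=\frac35z_1+\frac25z_2$, so that $|\bar z|^2=1-\frac6{25}\delta^2$. We have
$$\mathbb E(z_Y\cdot R)=\frac1m\sum_j\{\bar z+(y_j-\tfrac35)(z_1-z_2)\}\cdot\mathbf c_j .$$
The Cauchy–Schwarz inequality and Step 2 give
$$\sqrt m\,\mathbb E(z_Y\cdot R)\le|\bar z|+2\delta\sqrt V\le1-\frac{\delta^2}{25}+13V .$$
Insert this into (12). When $\lambda\tau\sqrt m$ exceeds a sufficiently large constant, the term in $V$ is absorbed by the left side. What remains is
$$\|e\|^2+\lambda\delta^2/\sqrt m\lesssim\lambda/m+\Delta .$$
The proposition now follows from (6). ∎
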